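\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\Err}{\mathcal E}
\newcommand{\Reg}{\mathcal R}

\title{Fractional Rates and Breakdown in the Poisson Approximation\\ of Hawkes Growth Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakhanda and Ricalde-Guerrero showed that the value of a growth model with pollution-dependent Hawkes disasters lies within $O(\eta)$ of the Poisson value, where $\eta$ is the size of the self-excitation. They assume a closed-form Poisson value, relative risk aversion $\varepsilon<1$, and discounted second moments of the baseline intensity and of $K^{1-\varepsilon}$, where $K$ is capital. We keep the closed form and study how far the other two hypotheses can be relaxed. With moments of orders $r,s>1$ and a growth rate of capital bounded above, the best exponent of $\eta$ is $\min\{1,r(1-1/s)\}$, so the pair $(2,2)$ is critical. We then treat the closed-form $AK$ model with geometric Brownian pollution and affine intensity. For $\varepsilon<1$, the value error has exact order $\eta^{\min\{1,\gamma\}}$ and the regret of the Poisson-optimal policy has exact order $\eta^{\min\{2,\gamma\}}$, with a logarithmic factor at $\gamma=1$ and $\gamma=2$ respectively. The exponent $\gamma$ is explicit and can be any positive number. For $\varepsilon>1$, this model has a finite Poisson value, while its Hawkes value is $-\infty$ for every $\eta>0$.
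\end{abstract}

\section{Introduction}

Growth models with environmental risk usually let disasters arrive according to a Poisson mechanism, because the planner's problem can then often be solved explicitly. Disasters tend to cluster, however, and a Hawkes process describes this better. It is therefore important to know when weak clustering can be ignored, both in measuring welfare and in choosing a policy.

Sakhanda and Ricalde-Guerrero \cite{SR26} address this question for the pollution-dependent model of \cite{SR25}. They multiply the excitation by a small parameter $\eta$ and prove that the Hawkes and Poisson values differ by $O(\eta)$. Their theorem assumes an explicit Poisson value, relative risk aversion $\varepsilon<1$, and two discounted second-moment bounds, which enter through the Cauchy--Schwarz inequality. One might expect the last two restrictions to be technical. One might also expect the Poisson-optimal policy to lose only $O(\eta^2)$, since small errors in a smooth optimization problem usually have a second-order cost \cite{AY85}. This paper shows that both expectations are wrong.

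The reason is as follows. With Poisson arrivals, the frequency and the severity of disasters are evaluated at the same instant, and only their product affects the value. An aftershock is triggered at one pollution level and strikes at another. When pollution rises and then falls, the excitation left behind can be comparable to the current baseline intensity, however small $\eta$ is. Such episodes are rare, but they can determine the whole approximation error.

Our contributions are the following.
\begin{enumerate}
\item For $\varepsilon<1$, we replace the two second moments in \cite{SR26} by moments of orders $r,s>1$. If the growth rate of capital is bounded above, the error is $O(\eta^{\min\{1,r(1-1/s)\}})$, and we construct models showing that this exponent cannot be increased. Even under all the hypotheses of \cite{SR26}, no bound $O(\eta^{1+\delta})$ with $\delta>0$ holds in general for the regret of the Poisson policy.
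\item For the closed-form $AK$ model with geometric Brownian pollution, affine intensity and $\varepsilon<1$, we find the exact orders of the error and of the regret. They are governed by
\[
\gamma=\frac{2}{\sigma^2}\Bigl(b+\sqrt{m^2+2\sigma^2\psi}\Bigr),
\]
where $m$ and $\sigma$ are the drift and volatility of log-pollution, $b$ is the decay rate of the excitation, and $\psi$ is the Poisson-optimal consumption ratio.
\item For the same model with $\varepsilon>1$, we prove that every control has payoff $-\infty$ as soon as $\eta>0$. This holds even if each disaster destroys an arbitrarily small fraction of capital.
\end{enumerate}

Apart from \cite{SR26}, the closest results concern finite horizons. Khabou and Talbi \cite[Theorem~4.1]{KT25} bound the change in value linearly by the $L^1$ change in the Hawkes kernel, for a bounded baseline and Lipschitz rewards. Bielecki, Mastrolia and Yan \cite{BMY26} prove convergence of values under kernel approximation, assuming uniform moment bounds. Li, Wang and Xi \cite{LWX26} construct near-optimal feedbacks for bounded costs. Their Example~3.2 shows that, for a given excitation, sufficiently large multiplicative jumps produce infinite moments. In our third result the jump sizes are fixed first, and the divergence occurs for every positive excitation. The fragility of expected power utility under heavy tails is known from \cite{Gew01,Wei09}. Non-integer powers of a small coupling caused by rare excursions of a random walk go back to Derrida and Hilhorst \cite{DH83}, for products of random matrices. We know of no earlier non-integer rate in the excitation parameter of a Hawkes control problem.

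Section~2 describes the model, and Section~3 recalls the standard facts that we use. Section~4 contains the assumptions and the main results. Section~5 gives the proofs.

\section{Modelling framework}

We follow the notation of \cite{SR26}. Capital $K$, pollution $P$ and excitation $Y$ evolve under a control $\alpha$ according to
\begin{align*}
dK_t&=b^{\mathrm{cap}}(K_t,P_t,\alpha_t)\,dt-\int_{\mathcal Z}\bigl(1-\omega(K_{t-},P_t,\zeta)\bigr)K_{t-}\,N(dt,d\zeta),\\
dP_t&=b^{\mathrm{pol}}(K_t,P_t,\alpha_t)\,dt+\sigma P_t\,dW_t,\\
dY_t&=-bY_t\,dt+\eta\int_{\mathcal Z}a(\zeta)\,N(dt,d\zeta).
\end{align*}
Here $\omega\in(0,1]$ is the surviving fraction of capital, and the marks $\zeta$ have law $\nu$. The disasters are obtained from a Poisson random measure $M$ on $\mathbb R_{\ge0}\times\mathcal Z\times\mathbb R_{\ge0}$, independent of the Brownian motion $W$, by keeping the points whose last coordinate is at most $\mu(P_t)+Y_{t-}$. Thus $N$ has compensator $(\mu(P_t)+Y_{t-})\nu(d\zeta)\,dt$. The filtration $(\mathcal F_t)$ is generated by $W$ and $M$.

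Fix $(K_0,P_0)=(k,p)$ with $k,p>0$, and set
\[
J^\eta(\alpha):=\E\int_0^\infty e^{-\rho t}U(K_t,P_t,\alpha_t)\,dt,\qquad V_H^\eta:=\sup_\alpha J^\eta(\alpha).
\]
The Poisson model is the case $Y\equiv0$, and its value is $V_P$. We write $q:=1-\varepsilon$ throughout. As in \cite{SR26}, we consider models in which $V_P$ equals
\begin{equation}\label{eq:v}
v(k,p)=\frac{\psi^{-\varepsilon}}{q}\,k^{q}-\frac{x}{1+\beta}\,p^{1+\beta}
\end{equation}
and solves the Hamilton--Jacobi--Bellman equation
\begin{equation}\label{eq:HJB}
\rho v=\sup_\alpha\bigl\{U+b^{\mathrm{cap}}v_k+b^{\mathrm{pol}}v_p\bigr\}+\tfrac12\sigma^2p^2v_{pp}
+\mu(p)\int_{\mathcal Z}\bigl(v(\omega k,p)-v(k,p)\bigr)\nu(d\zeta).
\end{equation}
Let $\widehat\alpha$ be a feedback attaining the supremum. We study the \emph{error} and the \emph{regret},
\[
\Err(\eta):=V_P-V_H^\eta,\qquad \Reg(\eta):=V_H^\eta-J^\eta(\widehat\alpha).
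\]
The error is the amount by which the Poisson model overstates welfare. The regret is the loss from using the Poisson policy when disasters cluster.

Our examples are $AK$ economies in which $\alpha$ is the ratio of consumption to capital, pollution is exogenous, and there are no marks:
\begin{equation}\label{eq:AK}
b^{\mathrm{cap}}=(A-\alpha)k,\qquad b^{\mathrm{pol}}=\bigl(m+\tfrac12\sigma^2\bigr)p,\qquad
U=\frac{(\alpha k)^q}{q}-\chi\frac{p^{1+\beta}}{1+\beta},\qquad a\equiv1.
\end{equation}
Any other positive constant $a$ only rescales $\eta$. For a survival map $\omega(p)$, the coefficient of $k^q$ in \eqref{eq:HJB} shows that \eqref{eq:v} can be a solution only if
\begin{equation}\label{eq:ell}
\mu(p)\bigl(1-\omega(p)^q\bigr)=\ell\qquad\text{for some constant }\ell.
\end{equation}
In these economies, therefore, the closed form forces disasters to be milder where they are more frequent.

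\section{Preliminaries}

\subsection{Notation}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on $(k,p)$, but not on $\eta$. We write $f\asymp g$ if $cg\le f\le Cg$. Estimates in $\eta$ are meant for all sufficiently small $\eta>0$. We set
\[
X_t:=mt+\sigma W_t,\qquad \Phi(\theta):=m\theta+\tfrac12\sigma^2\theta^2.
\]
Under \eqref{eq:AK} we have $P_t=pe^{X_t}$ and $\E[P_t^\theta]=p^\theta e^{\Phi(\theta)t}$.

\subsection{Brownian motion at an exponential time}

Let $T$ be an exponential time with rate $\psi>0$, independent of $W$ and $M$. Put
\begin{equation}\label{eq:gamma}
m_*:=\sqrt{m^2+2\sigma^2\psi},\qquad \kappa:=\frac{m_*-m}{\sigma^2},\qquad \gamma=\gamma(b):=\frac{2(b+m_*)}{\sigma^2}.
\end{equation}
Then $\kappa>0$ and $\Phi(\kappa)=\psi$. We use three classical facts; see \cite{BS02}.
\begin{enumerate}
\item[(B1)] The variable $X_T$ has density $y\mapsto(\psi/m_*)\exp\bigl((my-m_*|y|)/\sigma^2\bigr)$. The process $X$ reaches a level $y>0$ before $T$ with probability $e^{-\kappa y}$.
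\item[(B2)] Let $\PP^*$ be the law under which $X$ has drift $m_*$. For each stopping time $\tau$ of $X$, we have $\E[e^{\kappa X_\tau-\psi\tau};\tau<\infty]=\PP^*(\tau<\infty)$.
\item[(B3)] Under $\PP^*$, the variable $\sup_t(-X_t-bt)$ is exponential with rate $\gamma$. By Dufresne's identity \cite{Duf90}, $\int_0^\infty e^{-X_t-bt}dt$ is distributed as $2/\sigma^2$ divided by a standard gamma variable of shape $\gamma$. Hence it exceeds $z>0$ with probability at most $(2/(\sigma^2z))^\gamma/\Gamma(1+\gamma)$.
\end{enumerate}

\subsection{Change of intensity}

Suppose that a nonexplosive counting process $N$ has intensity $\lambda$, and that $g<1$ is continuous and adapted. Then
\begin{equation}\label{eq:Z}
Z_t:=\exp\Bigl(\int_0^tg_u\lambda_u\,du\Bigr)\prod_{u\le t}(1-g_u\Delta N_u)
\end{equation}
is a positive local martingale. If it is a martingale on $[0,t]$, then $N$ has intensity $(1-g)\lambda$ on $[0,t]$ under $Z_t\cdot\PP$; see \cite[Chapter~VI]{Bre81}.

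\section{Assumptions and main results}

We first collect the hypotheses of \cite[Theorem~5.10]{SR26} other than its two discounted moment bounds.

\begin{assumptions}\label{ass}
There is $\eta_0>0$ such that the following hold for $0<\eta\le\eta_0$.
\begin{enumerate}
\item \textbf{On the dynamics:} The standing conditions \cite[Assumptions~4.2]{SR26} hold with excitation $\eta a$. That is, the drifts and $\mu\ge0$ are locally Lipschitz with linear growth, $\omega$ is locally Lipschitz, $0\le a\in L^2(\nu)$, $\eta\int a\,d\nu<b$, and $K,P$ stay positive. Moreover, $0\le Y_0\le C\eta$.
\item \textbf{On the Poisson problem:} We have $0<\varepsilon<1$, and $V_P=v$ solves \eqref{eq:HJB}. The maximizing feedback $\widehat\alpha$ is Borel and is admissible in the Hawkes model.
\item \textbf{On integrability:} For every admissible control, $\E\int_0^\infty e^{-\rho t}|U|\,dt<\infty$ and $e^{-\rho t}\E|v(K_t,P_t)|\to0$ as $t\to\infty$. For each $t$, the variables $v(K_\tau,P_\tau)$, with $\tau\le t$ a stopping time, are uniformly integrable.
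\end{enumerate}
\end{assumptions}

For $r,s>1$ we consider the moment condition
\begin{equation}\label{eq:M}
\int_{\mathcal Z}a^r\,d\nu<\infty,\qquad
\sup_{0<\eta\le\eta_0}\E\int_0^\infty e^{-\rho t}\bigl(\mu(P_t)^r+K_t^{qs}\bigr)dt<\infty\quad\text{under }\widehat\alpha.
\end{equation}
In \cite{SR26} this is assumed with $r=s=2$, uniformly over all controls, together with the same bound for $P^{2q}$.

\begin{definition}[Benchmark models]\label{def:bench}
A \emph{benchmark model} is given by \eqref{eq:AK} and \eqref{eq:ell}, with $Y_0=0$, with $\varepsilon,\rho,\sigma,b,\beta,\chi>0$ and $\varepsilon\ne1$, and subject to the following conditions.
\begin{enumerate}
\item The function $\mu$ is locally Lipschitz with linear growth, and $\inf\mu>0$.
\item If $\varepsilon<1$, then $0<\ell<\inf\mu$. If $\varepsilon>1$, then $\ell<0$.
\item We have $\psi:=(\rho-qA+\ell)/\varepsilon>0$ and $\rho>\Phi(1+\beta)$. We set $x:=\chi/(\rho-\Phi(1+\beta))$.
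\item The controls are the predictable processes with values in $[\underline\alpha,\overline\alpha]$, where $0<\underline\alpha<\psi<\overline\alpha<\infty$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:rep} below, a benchmark model has $V_P=v$ and $\widehat\alpha\equiv\psi$, and it satisfies Assumptions~\ref{ass} when $\varepsilon<1$. Its survival map is bounded away from zero, and is uniformly close to one when $|\ell|$ is small.

We can now state the two main results.

\begin{theorem}[Optimal exponent under moment conditions]\label{thm:moments}
Let $0<\varepsilon<1$ and $r,s>1$, and set $\vartheta:=r(1-1/s)$.
\begin{enumerate}
\item \textbf{Upper bound:} Suppose that Assumptions~\ref{ass} and \eqref{eq:M} hold. If $\vartheta<1$, suppose also that $b^{\mathrm{cap}}(k,p,\alpha)\le Lk$ for some $L\ge0$. Then $\Err(\eta)$ and $\Reg(\eta)$ are nonnegative, and
\[
\Err(\eta)+\Reg(\eta)\le C\eta^{\min\{1,\vartheta\}}.
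\]
\item \textbf{Lower bound:} For every $\delta>0$ there is a benchmark model, started at $p=1$, which satisfies all these hypotheses, with \eqref{eq:M} holding uniformly over all controls, and for which
\[
\Err(\eta)\ge c\,\eta^{\min\{1,\vartheta+\delta\}},\qquad \Reg(\eta)\ge c\,\eta^{\min\{2,\vartheta+\delta\}}.
\]
\end{enumerate}
\end{theorem}

The intensity used in the second part is not monotone in pollution. The next theorem shows that fractional rates also occur for an affine intensity, and identifies them exactly.

\begin{theorem}[Affine intensity]\label{thm:affine}
Consider a benchmark model with $\mu(p)=\lambda_0+\lambda_1p$, where $\lambda_0,\lambda_1>0$. Fix any $k,p>0$, and let $\gamma$ be given by \eqref{eq:gamma}.
\begin{enumerate}
\item \textbf{Exact rates:} If $0<\varepsilon<1$, then
\[
\Err(\eta)\asymp
\begin{cases}
\eta^\gamma,&\gamma<1,\\ \eta\log(1/\eta),&\gamma=1,\\ \eta,&\gamma>1,
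\end{cases}
\qquad\quad
\Reg(\eta)\asymp
\begin{cases}
\eta^\gamma,&\gamma<2,\\ \eta^2\log(1/\eta),&\gamma=2,\\ \eta^2,&\gamma>2.
\end{cases}
\]
\item \textbf{Breakdown:} If $\varepsilon>1$, then $V_P=v(k,p)$ is finite, and $V_H^\eta=-\infty$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{SR26}]
The pair $r=s=2$ gives $\vartheta=1$, so the linear rate is lost if either order is lowered and the other is kept. For this pair, the model of Theorem~\ref{thm:moments}(2) satisfies every hypothesis of \cite[Theorem~5.10]{SR26}. Its error has exact order $\eta$. Its regret is at least $c\eta^{1+\delta}$, although the maximization in \eqref{eq:HJB} is smooth and strictly concave, with an interior solution.

In Theorem~\ref{thm:affine}, every $\gamma>0$ occurs: take $m=0$, choose $b$ and $\psi$, and solve for $A$. This leaves $\rho$ free to be large, so $\mu(P)$ can have a discounted moment of any prescribed order. The summary statement \cite[Theorem~4.3(3)]{SR26} mentions only the standing conditions. Theorem~\ref{thm:affine} shows that these do not suffice for the linear rate, even when $V_P$ has the form \eqref{eq:v}. It is consistent with the detailed statement \cite[Theorem~5.10]{SR26}.
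\end{remark}

\begin{remark}[Admissibility]
In \cite{SR26}, controls take values in a subset of $\mathbb R_{\ge0}\times[0,1]$ and are square-integrable on $\Omega\times[0,\infty)$ without discounting. To meet this convention, write the consumption ratio as $\psi+\alpha^1-(\psi-\underline\alpha)\alpha^2$, with $(\alpha^1,\alpha^2)\in[0,\overline\alpha-\psi]\times[0,1]$. The Poisson feedback becomes the zero control. Our upper bounds on payoffs hold for all predictable controls. The only other particular control we use appears in Step~3 of the proof of Proposition~\ref{prop:red}; there one may return to $\psi$ after time $n$ and let $n\to\infty$. Both theorems therefore hold under either convention.
\end{remark}

\section{Limits of the Hawkes--Poisson approximation}

We begin with the general upper bound. We then reduce the benchmark control problems to estimates on the uncontrolled ratio $Y/\mu(P)$. The remaining subsections estimate this ratio for an oscillating and for an affine intensity, and then treat the case $\varepsilon>1$.

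\subsection{The upper bound under moment conditions}

The first step below is the generator comparison of \cite{SR26}. The case $\vartheta<1$ needs a further observation: a burst of excitation cannot destroy more capital than there is.

\begin{proof}[Proof of Theorem~\ref{thm:moments}(1)]
Let $s':=s/(s-1)$, so that $\vartheta=r/s'$. Set $g_t:=\int(1-\omega(K_t,P_t,\zeta)^q)\,\nu(d\zeta)\in[0,1]$. There are three steps.
\begin{enumerate}
\item \textit{Generator comparison.} When applied to $v$, the Hawkes generator equals the Poisson generator minus $q^{-1}\psi^{-\varepsilon}Y_tK_t^qg_t$. Apply It\^o's formula to $e^{-\rho t}v(K_t,P_t)$, localize, and use \eqref{eq:HJB}. By Assumptions~\ref{ass}(3) and monotone convergence,
\[
J^\eta(\alpha)\le v(k,p)-\frac{\psi^{-\varepsilon}}q\,\E\int_0^\infty e^{-\rho t}Y_tK_t^qg_t\,dt,
\]
with equality for $\widehat\alpha$. Hence $\Err,\Reg\ge0$. From now on we work under $\widehat\alpha$, and we have
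\begin{equation}\label{eq:identity}
\Err(\eta)+\Reg(\eta)=\frac{\psi^{-\varepsilon}}q\,\E\int_0^\infty e^{-\rho t}Y_tK_t^qg_t\,dt.
\end{equation}

\item \textit{Moments of the excitation.} At $z=Y_t/\eta$, the drift of $(Y_t/\eta)^r$ is
\[
-brz^r+(\mu+\eta z)\int\bigl((z+a)^r-z^r\bigr)d\nu\le-brz^r+C(\mu+\eta z)(1+z^{r-1}).
\]
By Young's inequality this is at most $C(1+\mu^r)$ for small $\eta$. It\^o's formula, localization and \eqref{eq:M} give
\begin{equation}\label{eq:Yr}
\E\int_0^\infty e^{-\rho t}Y_t^r\,dt\le C\eta^r.
\end{equation}
If $\vartheta\ge1$, then $s'\le r$, and H\"older's inequality bounds \eqref{eq:identity} by $C\eta$.

\item \textit{Saturation of the loss.} Let $\vartheta<1$. The drift bound gives $K_t\le e^{L(t-u)}K_u$ for $u\le t$. It also shows that
\[
e^{-qLt}K_t^q+\int_0^te^{-qLu}Y_uK_u^qg_u\,du
\]
is a nonnegative local supermartingale, and so a supermartingale. For an integer $n\ge0$, let
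\[
\mathcal Y_n:=\int_n^{n+1}Y_t\,dt,\qquad \tau:=(n+1)\wedge\inf\Bigl\{t\ge n:\int_n^tY_u\,du\ge1\Bigr\}.
\]
The integral of $YK^qg$ over $[n,\tau]$ is at most $e^{qL}K_n^q(1\wedge\mathcal Y_n)$. By optional sampling, its integral over $[\tau,n+1]$ has expectation at most $e^{qL}\E[K_\tau^q;\tau<n+1]\le e^{2qL}\E[K_n^q;\mathcal Y_n\ge1]$. Therefore
\[
\Err(\eta)+\Reg(\eta)\le C\sum_{n\ge0}e^{-\rho n}\,\E\bigl[K_n^q(1\wedge\mathcal Y_n)\bigr].
\]
For $n\ge1$ we have $K_n^{qs}\le C\int_{n-1}^nK_t^{qs}dt$. Since $1<r<s'$, we also have $(1\wedge\mathcal Y_n)^{s'}\le\mathcal Y_n^r\le\int_n^{n+1}Y_t^r\,dt$. H\"older's inequality with exponents $s$ and $s'$, together with \eqref{eq:M} and \eqref{eq:Yr}, bounds the sum by $C\eta^{r/s'}$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Reduction of the benchmark models}

In a benchmark model, $(P,N,Y)$ does not depend on the control. The intensity is at most $\mu(P_t)+\eta N_{t-}$, so $N$ is nonexplosive for every $\eta$. Set
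\[
g_t:=\frac{\ell}{\mu(P_t)},\qquad \Pi_t:=\prod_{u\le t}(1-g_u\Delta N_u),\qquad H_t:=\int_0^tg_uY_u\,du.
\]
By \eqref{eq:ell},
\begin{equation}\label{eq:Kq}
K_t^q=k^q\exp\Bigl(qAt-q\int_0^t\alpha_u\,du\Bigr)\Pi_t,
\end{equation}
and the process \eqref{eq:Z} becomes $Z_t=\Pi_te^{\ell t+H_t}$.

This process is a martingale conditionally on the whole path of $W$. Indeed, given $W$, the functions $g$ and $\mu(P)$ are bounded on $[0,t]$. Hence $Z$, stopped at the $n$-th jump of $N$, is bounded on $[0,t]$. Under the corresponding measure, the intensity up to that jump is at most a constant, depending on $W$ and $t$, times $1+N$. By Gronwall's and Markov's inequalities, the probability under this measure that the $n$-th jump occurs by time $t$ tends to zero. Thus $\E[Z_t\mid W]=1$.

We write $\Q$ for the consistent family of measures $Z_t\cdot\PP$ on $\mathcal F_t\vee\sigma(W)$. Under $\Q$, the process $W$ is still an $(\mathcal F_t)$-Brownian motion. Given $W$, the process $N$ has $\Q$-intensity $(1-g_t)(\mu(P_t)+Y_{t-})$. The time $T$ is kept independent, so that $\EQ[F_T]$ means $\int_0^\infty\psi e^{-\psi t}\EQ[F_t]\,dt$.

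\begin{lemma}[Representation of the payoff]\label{lem:rep}
In a benchmark model, let $\varphi_t:=\alpha_t\exp(-\int_0^t\alpha_u\,du)$. Then
\begin{equation}\label{eq:f}
J^\eta(\alpha)=\frac{\psi^{-\varepsilon}k^q}{q}f(\alpha)-\frac{xp^{1+\beta}}{1+\beta},\qquad
f(\alpha):=\int_0^\infty\EQ\bigl[\varphi_t^q\,(\psi e^{-\psi t})^\varepsilon\,e^{-H_t}\bigr]dt.
\end{equation}
Moreover, $V_P=v$ and $\widehat\alpha\equiv\psi$. If $\varepsilon<1$, then Assumptions~\ref{ass} hold.
\end{lemma}

\begin{proof}
Formula \eqref{eq:f} follows from \eqref{eq:Kq}, from $\Pi_t=Z_te^{-\ell t-H_t}$, and from $\rho-qA+\ell=\varepsilon\psi$. For either sign of $q$, concavity of $\varphi\mapsto\varphi^q/q$ gives
\begin{equation}\label{eq:young}
\frac1q\,\varphi^qy^\varepsilon\le\varphi+\frac\varepsilon q\,y\qquad(\varphi,y>0),
\end{equation}
with equality at $\varphi=y$. Also, $\int_0^\infty\EQ[\varphi_t]\,dt\le1$. In the Poisson model $H\equiv0$, so $f(\alpha)/q\le1+\varepsilon/q=1/q$, with equality for $\alpha\equiv\psi$. This proves $V_P=v$. Substitution shows that \eqref{eq:HJB} holds, with maximizer $\psi$.

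Let $\varepsilon<1$. The conditions on the dynamics are immediate with $\eta_0=b/2$. We have $e^{-\rho t}\E[K_t^q]\le k^qe^{-\varepsilon\psi t}$ and $\rho>\Phi(1+\beta)$. On bounded time intervals, $K$ is bounded and $\sup_tP_t^{1+\beta}$ is integrable. These facts give Assumptions~\ref{ass}(3).
\end{proof}

Until Section~\ref{sec:breakdown} we assume $\varepsilon<1$ and $\eta\le b/2$. Let $w:=1-\ell/\inf\mu\in(0,1)$, so that $w\le1-g_t<1$. The next lemma compares the excitation with two functionals of the pollution path,
\[
S_t^b:=\int_0^te^{-b(t-u)}\mu(P_u)\,du,\qquad \Xi_t^b:=\int_0^t\frac{S_u^b}{\mu(P_u)}\,du.
\]

\begin{lemma}[Conditional size of the excitation]\label{lem:cond}
For every $t>0$,
\begin{align}
\Q\bigl(Y_t\ge\tfrac12w\eta S_t^b\bigm|W\bigr)&\ge w/12\qquad\text{on }\{S_t^b\ge1\},\label{eq:PZ}\\
\EQ[H_t^2\mid W]^{1/2}&\le\eta\bigl(\ell\,\Xi_t^{b-\eta}+t\bigr).\label{eq:H2}
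\end{align}
\end{lemma}

\begin{proof}
Work under $\Q$, given $W$, and let $\widetilde N$ be the compensated counting process. Put $\Psi(u,t):=\exp\bigl(-\int_u^t(b-\eta(1-g_{u'}))\,du'\bigr)$. Variation of constants gives
\[
Y_t=\bar y_t+\eta\int_0^t\Psi(u,t)\,d\widetilde N_u,\qquad
\bar y_t:=\eta\int_0^t\Psi(u,t)(1-g_u)\mu(P_u)\,du.
\]
Thus $\bar y_t$ is the conditional mean of $Y_t$, and $w\eta S_t^b\le\bar y_t\le\eta S_t^{b-\eta}$. Since $\Psi\le1$ and $\Psi(u,t)\bar y_u\le\bar y_t$, the conditional variance is
\[
\eta^2\int_0^t\Psi(u,t)^2(1-g_u)\bigl(\mu(P_u)+\bar y_u\bigr)du\le\eta\bar y_t+\frac{\eta^2}{b-\eta}\,\bar y_t\le2\eta\bar y_t.
\]
By the Paley--Zygmund inequality, $\Q(Y_t\ge\bar y_t/2\mid W)\ge\frac14(1+2\eta/\bar y_t)^{-1}$. This is at least $w/12$ when $S_t^b\ge1$, which proves \eqref{eq:PZ}. The variance bound also gives $\EQ[Y_u^2\mid W]^{1/2}\le\bar y_u+\eta$. Minkowski's inequality and $g\le1$ then yield \eqref{eq:H2}.
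\end{proof}

For the lower bounds we need the baseline intensity not to rise with overwhelming probability. Precisely, we ask for constants $c_0,C_0>0$ such that
\begin{equation}\label{eq:reg}
\PP\Bigl(\sup_{1\le u\le2}\mu(p'e^{X_u})\le C_0\,\mu(p')\Bigr)\ge c_0\qquad\text{for all }p'>0.
\end{equation}
Under this condition, the optimization can be removed from both the error and the regret.

\begin{proposition}[Reduction to the excitation ratio]\label{prop:red}
Consider a benchmark model with $\varepsilon<1$ that satisfies \eqref{eq:reg}, and let $\xi_t:=1\wedge(Y_t/\mu(P_t))$. Then
\begin{align}
c\,\EQ[\xi_T]&\le\Err(\eta)\le C\,\EQ[1\wedge H_T],\label{eq:redE}\\
c\,\EQ[\xi_T^2;H_T\le1]&\le\Reg(\eta)\le C\,\EQ[(1\wedge H_T)^2].\label{eq:redR}
\end{align}
\end{proposition}

\begin{proof}
Up to the factor $\psi^{-\varepsilon}k^q/q$, the error is $1-\sup f$ and the regret is $\sup f-f(\psi)$. Let $G:=1-e^{-H_T}\le1\wedge H_T$, so that $f(\psi)=1-\EQ[G]$. We proceed in three steps.
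\begin{enumerate}
\item \textit{Upper bounds.} The upper bound in \eqref{eq:redE} follows from $\sup f\ge f(\psi)$. Next, apply \eqref{eq:young} with $y=\psi e^{-\psi t-H_t/\varepsilon}$. For every control,
\begin{equation}\label{eq:fupper}
f(\alpha)\le q+\varepsilon\,\EQ\bigl[(1-G)^{1/\varepsilon}\bigr].
\end{equation}
On $[0,1]$ we have $\varepsilon(1-G)^{1/\varepsilon}\le\varepsilon-G+CG^2$. Hence $f(\alpha)\le f(\psi)+C\,\EQ[G^2]$, which gives the upper bound in \eqref{eq:redR}.

\item \textit{A loss that no control avoids.} We have $Y_{t+u}\ge e^{-2b}Y_t$ for $0\le u\le2$. By \eqref{eq:reg}, with $\Q$-probability at least $c_0$ given $\mathcal F_t$,
\[
H_{t+2}-H_t\ge\ell e^{-2b}C_0^{-1}\,\xi_t.
\]
Since $H$ is nondecreasing and $\xi\le1$, there is $c_1>0$ such that
\begin{equation}\label{eq:future}
\EQ\bigl[1-e^{-(H_{t+u}-H_t)}\bigm|\mathcal F_t\bigr]\ge c_1\xi_t\qquad(t\ge0,\ u\ge2).
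\end{equation}
By \eqref{eq:fupper} and $(1-G)^{1/\varepsilon}\le1-G$,
\[
1-\sup f\ge\varepsilon\,\EQ[G]\ge\varepsilon\int_0^\infty\psi e^{-\psi(t+2)}\,\EQ[1-e^{-H_{t+2}}]\,dt\ge\varepsilon c_1e^{-2\psi}\,\EQ[\xi_T].
\]

\item \textit{A control that improves on the Poisson feedback.} Define
\[
\Theta_t:=\int_0^\infty\psi e^{-\psi u}\,\EQ\bigl[1-e^{-(H_{t+u}-H_t)}\bigm|\mathcal F_t\bigr]du.
\]
By \eqref{eq:future}, $\Theta_t\ge c_2\xi_t$ with $c_2:=c_1e^{-2\psi}$. Let $\delta_0:=\min\{c_2,\overline\alpha/\psi-1\}$, and consider the control $\alpha_t:=\psi(1+\delta_0\xi_{t-})$. With $D_t:=\exp(-q\psi\delta_0\int_0^t\xi_u\,du)$, formula \eqref{eq:f} reads
\[
f(\alpha)=\EQ\bigl[(1+\delta_0\xi_T)^qD_Te^{-H_T}\bigr].
\]
Since $1-D_t=\int_0^tq\psi\delta_0\xi_uD_u\,du$, Tonelli's theorem and conditioning on $\mathcal F_u$ give
\[
\EQ\bigl[(1-D_T)e^{-H_T}\bigr]=\EQ\bigl[q\delta_0\xi_T(1-\Theta_T)D_Te^{-H_T}\bigr].
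\]
Using $(1+z)^q\ge1+qz-qz^2/2$ for $z\ge0$, we obtain
\begin{align*}
f(\alpha)-f(\psi)&=\EQ\Bigl[D_Te^{-H_T}\bigl\{(1+\delta_0\xi_T)^q-1-q\delta_0\xi_T(1-\Theta_T)\bigr\}\Bigr]\\
&\ge\tfrac12q\delta_0c_2\,\EQ\bigl[D_Te^{-H_T}\xi_T^2\bigr].
\end{align*}
Finally, $\ell\int_0^t\xi_u\,du\le H_t$. Hence $D_Te^{-H_T}\ge\exp(-1-q\psi\delta_0/\ell)$ on $\{H_T\le1\}$, and the lower bound in \eqref{eq:redR} follows. \qedhere
\end{enumerate}
\end{proof}

\subsection{Optimality of the exponent}

To match the H\"older exponent, we let pollution grow almost deterministically through alternating regions of high and low baseline intensity.

\begin{proof}[Proof of Theorem~\ref{thm:moments}(2)]
Let $h:=\min\{\delta/12,1/2\}$. There are three steps.
\begin{enumerate}
\item \textit{The model.} Take $\mu(p):=1+p\,(\sin\log p)^+$, start at $p=1$, and set
\[
m=1,\qquad\sigma^2=\frac h{r^2},\qquad\rho=r+h,\qquad\beta=r-1,\qquad\ell=h,\qquad\psi=\rho\Bigl(1-\frac1s\Bigr)+3h.
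\]
Let $A:=(\rho+\ell-\varepsilon\psi)/q$ and $[\underline\alpha,\overline\alpha]:=[\psi-h,\psi+h]$. The parameters $b,\chi,k>0$ are arbitrary. We have $\Phi(r)=r+h/2<\rho$. Hence this is a benchmark model, and the discounted moments of $P$ and $\mu(P)$ of order $r$ are finite. Under every control, $K_t\le ke^{(A-\underline\alpha)t}$, and
\[
q(A-\underline\alpha)=\rho+h-\psi+qh=\rho/s-(2-q)h<\rho/s.
\]
Thus \eqref{eq:M} holds uniformly over controls. Also, $b^{\mathrm{cap}}\le|A|k$.

To check \eqref{eq:reg}, choose $y\in[0,2\pi]$ with $\log p'+y\equiv3\pi/2$ modulo $2\pi$. The event $\{\sup_{1\le u\le2}|X_u-y|\le\pi/2\}$ has probability bounded below uniformly in $y$. On this event, $\mu(p'e^{X_u})=1\le\mu(p')$ for $1\le u\le2$.

\item \textit{A typical pollution path.} Let $t_n:=2\pi n$ and $F_n:=\{\sup_{t\le t_n}|\sigma W_t|\le\pi/8\}$. Stopping the martingale $e^{8\sigma^2t}\cos(4\sigma W_t)$ at its first zero gives $\PP(F_n)\ge e^{-8\sigma^2t_n}$. On $F_n$ we have
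\begin{align*}
\mu(P_t)&\le Ce^{t}&&\text{for }0\le t\le t_n,\\
\mu(P_t)&\ge ce^{t_n}&&\text{for }t\in[t_n-7\pi/4,\ t_n-5\pi/4],\\
\mu(P_t)&=1&&\text{for }t\in\mathcal I_n:=[t_n-3\pi/4,\ t_n-\pi/4].
\end{align*}
Since $\mu\ge1$, we also have $\Xi_t^{b-\eta}\le(2/b)\int_0^t\mu(P_u)\,du$. Hence there are $c_3,C_3>0$, independent of $n$, such that on $F_n$ and for $t\in\mathcal I_n$,
\[
S_t^b\ge c_3e^{t_n},\qquad \ell\,\Xi_t^{b-\eta}+t\le C_3e^{t_n}.
\]

\item \textit{The lower bounds.} Fix $n_0\ge1$ with $c_3e^{t_{n_0}}\ge1$. Fix $z_0>0$ with $C_3z_0\le w/24$ and $c_3z_0\le1$. Suppose that $n\ge n_0$ and $\eta e^{t_n}\le z_0$. On $F_n$ and for $t\in\mathcal I_n$, Lemma~\ref{lem:cond} and Markov's inequality give
\[
\Q\bigl(\xi_t\ge\tfrac12wc_3\eta e^{t_n},\ H_t\le1\bigm|W\bigr)\ge\frac w{12}-C_3\eta e^{t_n}\ge\frac w{24}.
\]
Integrating over $F_n$ and $t\in\mathcal I_n$, we find, with $c$ independent of $n$,
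\[
\EQ[\xi_T^j;H_T\le1]\ge c\,(\eta e^{t_n})^j\,e^{-(\psi+8\sigma^2)t_n},\qquad j=1,2.
\]
For $n=n_0$, the right-hand side is $c\eta^j$. For the largest $n$ with $\eta e^{t_n}\le z_0$, it is at least $c\eta^{\psi+8\sigma^2}$. Since $\psi+8\sigma^2\le\vartheta+12h\le\vartheta+\delta$, Proposition~\ref{prop:red} completes the proof. \qedhere
\end{enumerate}
\end{proof}

\subsection{Exact rates for an affine intensity}

For an affine intensity, the ratio $Y/\mu(P)$ is large when pollution has made a high excursion and has just returned. The first lemma estimates the probability of this event. In both lemmas, the constants are uniform for $b$ in compact subsets of $(0,\infty)$.

\begin{lemma}[Memory of a pollution excursion]\label{lem:tail}
Let $\Sigma_t:=\int_0^te^{X_u-b(t-u)}du$. Then $\PP(\Sigma_T>z,\ |X_T|\le1)$ is at most $Cz^{-\gamma}$ for all $z>0$, and at least $cz^{-\gamma}$ for all $z\ge1$.
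\end{lemma}

\begin{proof}
Let $I_t:=\int_0^te^{-X_u-bu}du$. Given $T$, the process $(X_T-X_{T-u})_{u\le T}$ has the law of $(X_u)_{u\le T}$. Hence $(\Sigma_T,X_T)$ has the law of $(e^{X_T}I_T,X_T)$, and it suffices to prove both bounds with $I_T$ in place of $\Sigma_T$. By (B1), the function $\phi(y):=\PP(|y+X_T|\le1)$ satisfies $\phi(y)\le Ce^{\kappa y}$ for all $y$, and $\phi(y)\ge ce^{\kappa y}$ for $y\le1$.

For the upper bound, let $\tau:=\inf\{t:I_t>z\}$. The strong Markov property, the lack of memory of $T$, (B2) and (B3) give
\[
\PP(I_T>z,\ |X_T|\le1)=\E\bigl[e^{-\psi\tau}\phi(X_\tau);\tau<\infty\bigr]\le C\,\PP^*(I_\infty>z)\le Cz^{-\gamma}.
\]

For the lower bound, let $z\ge1$ and $\tau:=\inf\{t:-X_t-bt=\log z+b+2\}$. On $\{\tau<\infty\}$ we have $X_\tau\le0$. With a fixed positive conditional probability, $|X_{\tau+u}-X_\tau|\le1$ for all $u\le1$. In that case $I_{\tau+1}>z$ and $\phi(X_{\tau+1})\ge ce^{\kappa X_\tau}$. Therefore
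\[
\PP(I_T>z,\ |X_T|\le1)\ge c\,\E\bigl[e^{\kappa X_\tau-\psi\tau};\tau<\infty\bigr]=c\,\PP^*(\tau<\infty)\ge cz^{-\gamma}.\qedhere
\]
\end{proof}

The upper bounds in Proposition~\ref{prop:red} involve the ratio accumulated over all excursions before $T$. This accumulation does not change the order of the tail.

\begin{lemma}[Accumulated ratio]\label{lem:acc}
Let $\Upsilon^b:=\int_0^T\int_0^te^{-b(t-u)}e^{X_u^+-X_t^+}\,du\,dt$. Then $\PP(\Upsilon^b+T>z)\le Cz^{-\gamma(b)}$ for all $z>0$.
\end{lemma}

\begin{proof}
There are two steps.
\begin{enumerate}
\item \textit{Decomposition into downcrossings.} For integers $i\ge0$ and $n\ge1$, set $\tau'_{i,0}:=0$ and
\[
\tau_{i,n}:=\inf\{t\ge\tau'_{i,n-1}:X_t=i+1\},\qquad\tau'_{i,n}:=\inf\{t\ge\tau_{i,n}:X_t=i\}.
\]
Let $\Delta_{i,n}:=0$ if $\tau'_{i,n}>T$, and otherwise let
\[
\Delta_{i,n}:=\int_{\tau_{i,n}}^{\tau'_{i,n}}e^{X_u-i-1-b(\tau'_{i,n}-u)}\,du.
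\]
Given $u\le t\le T$, put $i:=\lceil X_t^+\rceil$, so that $X_t\le i$ and $X_t^+>i-1$. If $X_u\le i+1$, then $X_u^+-X_t^+\le2$. Otherwise there is $n$ with $\tau_{i,n}\le u\le\tau'_{i,n}\le t$, and $X_u^+-X_t^+\le2+(X_u-i-1)$. Integrating first in $t$, we obtain
\begin{equation}\label{eq:decomp}
\Upsilon^b\le\frac{e^2}b\Bigl(T+\sum_{i\ge0}\sum_{n\ge1}\Delta_{i,n}\Bigr).
\end{equation}

\item \textit{Summation of the tails.} Let $\tau$ be the hitting time of $-1$. Given $\tau\le T$ and the path up to $\tau$, the event $\{T\le\tau+1,\ |X_T|\le1\}$ has a fixed positive probability. On that event $\Sigma_T\ge e^{-b}\Sigma_\tau$. Lemma~\ref{lem:tail} therefore gives $\PP(\tau\le T,\ \Sigma_\tau>z)\le Cz^{-\gamma}$ for all $z>0$.

By (B1) and the strong Markov property, $\PP(\tau_{i,n}\le T)\le e^{-\kappa(i+n)}$. Restarting at $\tau_{i,n}$, we get
\[
\PP(\Delta_{i,n}>z)=\PP(\tau_{i,n}\le T)\,\PP(\tau\le T,\ \Sigma_\tau>z)\le Ce^{-\kappa(i+n)}z^{-\gamma}.
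\]
The numbers $1/(4(i+1)^2n^2)$ have sum less than one. A union bound thus yields
\[
\PP\Bigl(\sum_{i,n}\Delta_{i,n}>z\Bigr)\le Cz^{-\gamma}\sum_{i,n}e^{-\kappa(i+n)}\bigl(4(i+1)^2n^2\bigr)^\gamma\le Cz^{-\gamma}.
\]
Since $T$ has an exponential tail, \eqref{eq:decomp} proves the lemma. \qedhere
\end{enumerate}
\end{proof}

We now insert these estimates into Proposition~\ref{prop:red}.

\begin{proof}[Proof of Theorem~\ref{thm:affine}(1)]
Condition \eqref{eq:reg} holds, because $\mu(p'e^y)\le e\,\mu(p')$ for $y\le1$. Define
\[
e_j(\eta):=\eta^j\Bigl(1+\int_1^{1/\eta}z^{j-1-\gamma}\,dz\Bigr),\qquad j=1,2.
\]
The assertion is that $\Err(\eta)\asymp e_1(\eta)$ and $\Reg(\eta)\asymp e_2(\eta)$. We prove it in three steps.
\begin{enumerate}
\item \textit{Upper bounds.} Since $\mu(P_t)\asymp e^{X_t^+}$, we have $\Xi_T^{b-\eta}\le C\Upsilon^{b-\eta}$. Note also that $\gamma(b-\eta)=\gamma-2\eta/\sigma^2$. By \eqref{eq:H2} and Lemma~\ref{lem:acc}, for $j=1,2$,
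\[
\EQ[(1\wedge H_T)^j]\le\E\bigl[\bigl(1\wedge C\eta(\Upsilon^{b-\eta}+T)\bigr)^j\bigr]
\le C\eta^j\Bigl(1+\int_1^{1/\eta}z^{j-1-\gamma+2\eta/\sigma^2}dz\Bigr).
\]
On the range of integration, $z^{2\eta/\sigma^2}\le\eta^{-2\eta/\sigma^2}\le C$. Hence
\begin{equation}\label{eq:Hj}
\EQ[(1\wedge H_T)^j]\le Ce_j(\eta),
\end{equation}
and Proposition~\ref{prop:red} gives both upper bounds.

\item \textit{Lower bound for the error.} We have $S_T^b\ge\lambda_1p\,\Sigma_T$, and $\mu(P_T)\le\lambda_0+e\lambda_1p$ when $|X_T|\le1$. Thus there is $C_4\ge1$ such that, for $z\ge1$, the event $\{\Sigma_T>C_4z,\ |X_T|\le1\}$ implies $S_T^b\ge1$ and $\frac12wS_T^b>z\mu(P_T)$. By \eqref{eq:PZ} and Lemma~\ref{lem:tail},
\[
\Q\bigl(Y_T/\mu(P_T)>\eta z\bigr)\ge cz^{-\gamma}\qquad(z\ge1).
\]
For $\eta\le z_0\le1$ and $j=1,2$, it follows that
\begin{equation}\label{eq:xij}
\EQ[(\xi_T\wedge z_0)^j]=j\eta^j\int_0^{z_0/\eta}z^{j-1}\,\Q\bigl(Y_T/\mu(P_T)>\eta z\bigr)dz\ge c\,z_0^j\,e_j(\eta/z_0),
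\end{equation}
where $c$ does not depend on $z_0$. Taking $j=1$ and $z_0=1$, we deduce from \eqref{eq:redE} that $\Err(\eta)\ge ce_1(\eta)$.

\item \textit{Lower bound for the regret.} By \eqref{eq:Hj}, $\Q(H_T>1)\le Ce_2(\eta)$. Together with \eqref{eq:xij}, this gives
\[
\EQ[\xi_T^2;H_T\le1]\ge\EQ[(\xi_T\wedge z_0)^2]-z_0^2\,\Q(H_T>1)\ge z_0^2\bigl(c\,e_2(\eta/z_0)-Ce_2(\eta)\bigr),
\]
with $c$ and $C$ independent of $z_0$. As $\eta\downarrow0$, the ratio $e_2(\eta/z_0)/e_2(\eta)$ tends to $z_0^{-\min\{2,\gamma\}}$. Fix $z_0$ so small that $cz_0^{-\min\{2,\gamma\}}>2C$. For small $\eta$, the last expression is then at least $Cz_0^2e_2(\eta)$, and \eqref{eq:redR} concludes the proof. \qedhere
\end{enumerate}
\end{proof}

\subsection{Risk aversion above one}\label{sec:breakdown}

For $\varepsilon<1$, a burst of aftershocks costs at most the remaining utility of consumption. For $\varepsilon>1$ there is no such cap, and the accumulated ratio enters the payoff through an exponential.

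\begin{proof}[Proof of Theorem~\ref{thm:affine}(2)]
Lemma~\ref{lem:rep} gives $V_P=v$. Now fix $\eta>0$. Here $q<0$ and $g<0$, so $\Pi$ is nondecreasing. By \eqref{eq:Kq}, every control satisfies $(\alpha_tK_t)^q\ge(\overline\alpha k)^qe^{qAt}\Pi_t$. The pollution cost is finite, and the coefficient $1/q$ in $U$ is negative. It is therefore enough to prove that $\E[\Pi_4]=\infty$, which we do in two steps.
\begin{enumerate}
\item \textit{First-generation aftershocks.} Let $N^0$ count the points of $M$ whose last coordinate is at most $\mu(P_t)$. These points are disasters, so
\[
Y_t^0:=\eta\int_0^te^{-b(t-u)}\,dN_u^0\le Y_t.
\]
The points of $M$ whose last coordinate lies in $(\mu(P_t),\mu(P_t)+Y_{t-}^0]$ are therefore disasters as well. Given $W$ and $N^0$, they form a Poisson process with intensity $Y^0$, because they lie outside the region that defines $N^0$. Each of them multiplies $\Pi$ by $1+|g_t|$. Hence
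\[
\E[\Pi_4\mid W,N^0]\ge\exp\Bigl(\int_0^4|g_t|\,Y_t^0\,dt\Bigr).
\]
Since $\E[Y_t^0\mid W]=\eta S_t^b$, Jensen's inequality gives $\E[\Pi_4\mid W]\ge\exp(\eta|\ell|\,\Xi_4^b)$.

\item \textit{One large excursion.} Let $\Lambda$ be the piecewise linear function with values $0,1,1,0,0$ at times $0,1,2,3,4$. By the Cameron--Martin formula, the event $\{\sup_{t\le4}|X_t-n\Lambda(t)|\le1\}$ has probability at least $ce^{-Cn^2}$ for $n\ge1$. On this event, $\mu(P_t)\ge\lambda_1pe^{n-1}$ on $[1,2]$ and $\mu(P_t)\le\lambda_0+e\lambda_1p$ on $[3,4]$. Thus $\Xi_4^b\ge ce^n$, and
\[
\E[\Pi_4]\ge c\exp\bigl(c\eta e^n-Cn^2\bigr)\qquad\text{for every }n\ge1.
\]
Letting $n\to\infty$ proves the claim. \qedhere
\end{enumerate}
\end{proof}

For fixed $\ell$, neither the Poisson value nor the Poisson policy of a benchmark model depends on the function $\mu$. The accuracy of the Poisson approximation does depend on it, through the ratio between past and present baseline intensities. The hypotheses of \cite{SR26} control this ratio just enough for a linear rate, and Theorems~\ref{thm:moments} and~\ref{thm:affine} show what happens when they are relaxed.

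\begin{thebibliography}{99}

\bibitem{AY85} G.~A. Akerlof and J.~L. Yellen. Can small deviations from rationality make significant differences to economic equilibria? \emph{American Economic Review}, 75:708--720, 1985.

\bibitem{BMY26} T.~R. Bielecki, T. Mastrolia, and H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.

\bibitem{BS02} A.~N. Borodin and P. Salminen. \emph{Handbook of Brownian Motion: Facts and Formulae}. Birkh\"auser, second edition, 2002.

\bibitem{Bre81} P. Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{DH83} B. Derrida and H.~J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. \emph{Journal of Physics A}, 16:2641--2654, 1983.

\bibitem{Duf90} D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scandinavian Actuarial Journal}, 1990:39--79, 1990.

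\bibitem{Gew01} J. Geweke. A note on some limitations of CRRA utility. \emph{Economics Letters}, 71:341--345, 2001.

\bibitem{KT25} M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.

\bibitem{LWX26} J. Li, C. Wang, and F. Xi. Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616, 2026.

\bibitem{SR25} D. Sakhanda and J.~H. Ricalde-Guerrero. Infinite-horizon optimal control of jump-diffusion models for pollution-dependent disasters. Preprint, 2025.

\bibitem{SR26} D. Sakhanda and J.~H. Ricalde-Guerrero. Stochastic optimal control of Hawkes jump-diffusion systems. arXiv preprint, August 2026.

\bibitem{Wei09} M.~L. Weitzman. On modeling and interpreting the economics of catastrophic climate change. \emph{Review of Economics and Statistics}, 91:1--19, 2009.

\end{thebibliography}

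\end{document}
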